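# Multiplicative Matrix Approximation in $k$ Rounds of Adaptive Sampling

Claude

*Autonomous unpublished manuscript*

**Abstract:** Deshpande, Rademacher, Vempala, and Wang (Theory of Computing 2006) showed that $t$ rounds of adaptive sampling, with $k/\varepsilon$ rows in each round, give a rank-$k$ approximation to a matrix $A$ with an additive error term $\varepsilon^t\|A\|_F^2$. For a purely multiplicative guarantee they turned to volume sampling, which gave a factor $k+1$ with $k$ rows and a factor $1+\varepsilon$ with $O(k^2/\varepsilon)$ rows. We strengthen these results in two ways. First, adaptive sampling alone achieves a constant factor after $k$ rounds of $O(1)$ rows each, and a factor $1+\varepsilon$ after $k+1$ rounds of $O(1/\varepsilon)$ rows each. The number of rows is optimal up to a constant, and no multiplicative guarantee is possible with $k-1$ rounds. Second, for $t\le k$ rounds, the additive term $\varepsilon^t\|A\|_F^2$ needs only $O(k/\varepsilon)$ rows in total. As an application, a Nyström approximation with relative error $\varepsilon$ can be computed from $k+1$ batches of $O(1/\varepsilon)$ columns.

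**AMS Classification:** 68W20, 68W25, 65F55

**Key words and phrases:** algorithms, matrix approximation, adaptive sampling, row subset selection.

## 1 Introduction

### 1.1 Motivation

A low-rank approximation built from a few rows of a matrix is cheap to store and easy to interpret. *Adaptive sampling* finds such rows in rounds. Each round draws a batch of rows independently, with probabilities proportional to their squared distances from the span of the earlier batches. The method has two costs. The number of rows determines the size of the output, and the number of rounds determines how often the distances must be recomputed.

Let $A_k$ be a best rank-$k$ approximation to $A$, and put $\Delta=\|A-A_k\|_F^2$. Let $S_t$ be the set of all rows drawn in the first $t$ rounds. Write $\pi_{S,k}(A)$ for a best approximation of rank at most $k$ whose rows lie in the span of $S$.

**Theorem 1.1** ([8])**.** *For $0<\varepsilon<1$, adaptive sampling with at least $k/\varepsilon$ rows per round satisfies*
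$$\mathsf E\|A-\pi_{S_t,k}(A)\|_F^2\le \frac{\Delta}{1-\varepsilon}+\varepsilon^t\|A\|_F^2 .$$

The second term can exceed $\Delta$ by any factor. In [8] it is removed by starting from $k$ rows chosen by volume sampling, which have expected error at most $(k+1)\Delta$. One further adaptive round then shows that some $k+k(k+1)/\varepsilon$ rows give error $(1+\varepsilon)\Delta$.

Three questions arise. (1) After how many rounds does adaptive sampling become multiplicative on its own? (2) Can it get there with the optimal number of rows? (3) With fewer rounds, does every round need $k/\varepsilon$ rows?

### 1.2 Our results

The main theorem answers the first two questions. The algorithm is unchanged, and the size of a round does not depend on $k$.

**Theorem 1.2.** *There is an absolute constant $C$ such that, for every matrix $A$, every $k\ge1$, and every $s\ge C$, adaptive sampling with $s$ rows per round satisfies*
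$$\mathsf E\|A-\pi_{S_k,k}(A)\|_F^2\le C\Delta
\qquad\text{and}\qquad
\mathsf E\|A-\pi_{S_{k+1},k}(A)\|_F^2\le\Big(1+\frac Cs\Big)\Delta .$$

Thus $k+1$ rounds and $O(k/\varepsilon)$ rows give a factor $1+\varepsilon$. Every method needs $\Omega(k/\varepsilon)$ rows [9], and $k-1$ rounds of any prescribed sizes give no finite factor (Proposition 3.3). The constant $C$ that comes out of the proof is large.

To see the difficulty, suppose that the top $k$ singular values have widely different scales. A round may then reveal only one new direction, so no round can be wasted. Each direction is learned from noisy rows, and the errors can compound from one round to the next.

The proof, in Section 3, rests on a dichotomy. If a round is likely to reveal a second direction, then a round is saved for repairs. Otherwise, the rows it samples from carry almost no information about the remaining directions, and later rounds rarely meet their noise again. The error therefore grows by only a constant factor per saved round. The saved rounds undo this growth, by an estimate that also answers the third question.

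**Theorem 1.3.** *Let $2\le t\le k$ and $0<\varepsilon\le1$. Run $t-1$ rounds of size $\lceil 52k/(\varepsilon(t-1))\rceil$ and then one round of size $\lceil4k/\varepsilon\rceil$. At most $57k/\varepsilon$ rows are drawn, and*
$$\mathsf E\|A-\pi_{S_t,k}(A)\|_F^2\le(1+\varepsilon)\Delta+\varepsilon^t\|A\|_F^2 .$$

This is proved in Section 2. It saves a factor of order $t$ over Theorem 1.1.

### 1.3 Related work

The table compares guarantees for adaptive sampling that need no assumption on the spectrum. With one row per round, the method is also known as randomly pivoted QR or Cholesky.

| | Rounds | Rows | Expected error |
|---|---|---|---|
| Deshpande et al. [8] | $t$ | $tk/\varepsilon$ | $\Delta/(1-\varepsilon)+\varepsilon^t\Vert A\Vert_F^2$ |
| Deshpande, Vempala [9] | $O(k\log k)$ | $O(k/\varepsilon+k^2\log k)$ | $(1+\varepsilon)\Delta$ |
| Chen et al. [4] | $k$ | $k$ | $2^k\Delta$ |
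| Epperly [11] | $O(k/\varepsilon+k\sqrt{\log k})$ | one per round | $(1+\varepsilon)\Delta$, rank unrestricted |
| Theorem 1.2 | $k$ | $O(k)$ | $O(\Delta)$ |
| Theorem 1.2 | $k+1$ | $O(k/\varepsilon)$ | $(1+\varepsilon)\Delta$ |
| Theorem 1.3 | $t$ | $O(k/\varepsilon)$ | $(1+\varepsilon)\Delta+\varepsilon^t\Vert A\Vert_F^2$ |

Epperly, Tropp, and Webber [12] analyze every batch size, with a number of rounds that grows with $\log(\|A\|_F^2/\Delta)$. Their view of a batch as a source of sequential draws, through rejection sampling, is behind our proof of Theorem 2.2. Divan and Gilles [10] give rates under spectral decay.

Methods that compute more than distances already attain $O(k/\varepsilon)$ rows. Guruswami and Sinop [13] use $k/\varepsilon+k-1$ rows without the rank restriction, and Boutsidis, Drineas, and Magdon-Ismail [3] use about $2k/\varepsilon$ with it. Ridge leverage scores give $O(k\log k+k/\varepsilon)$ rows in one pass over the whole matrix [6]. We do not improve those constants or that pass count. Our contribution is that distances alone achieve the optimal order of rows together with the optimal number of rounds, exactly for a constant factor and within one round for $1+\varepsilon$.

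For the analogous clustering algorithm $k$-means$\|$, Rozhoň [15] proved a sharp, faster than exponential decay of the error. Our lower bound uses the same kind of geometric weights as the lower bounds in [15]; see also [1]. The potential in Lemma 2.3 draws on barrier arguments [2] and on row reweighting [5]. The pivot step in Section 3.2 is the one used by Osinsky [14] and by Cortinovis and Kressner [7]. Here it appears only in the analysis.

### 1.4 Notation and preliminaries

The matrix $A$ is real and $m\times n$, and $A^{(i)}$ is its $i$th row, written as a column vector. We set $A_k=A$ when $k\ge\operatorname{rank}A$. For a set $S$ of rows, $Q_S$ is the orthogonal projection onto $\operatorname{span}(S)^\perp$, and $r(S)=\|AQ_S\|_F^2$. Put $Q_\ell=Q_{S_\ell}$ and $r_\ell=r(S_\ell)$, with $S_0=\emptyset$.

Each draw of round $\ell$ equals $i$ with probability $\|(AQ_{\ell-1})^{(i)}\|^2/r_{\ell-1}$. Nothing more is drawn once the residual is zero. Conditional on the first $\ell$ rounds, the later rounds are adaptive sampling for the matrix $AQ_\ell$.

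Let $P$ be the orthogonal projection onto the column space of $A_k$, so that $PA=A_k$. The matrix $PA(I-Q_S)$ has rank at most $k$ and rows in $\operatorname{span}(S)$. Hence
$$\|A-\pi_{S,k}(A)\|_F^2\le\Delta+\|PAQ_S\|_F^2. \tag{1.1}$$
All constants hidden by $O(\cdot)$ are absolute.

## 2 Improved additive approximation via small rounds

### 2.1 Proof that small rounds suffice

We deduce Theorem 1.3 from two intermediate statements, both of which are used again in Section 3. The first is a variant of [8, Theorem 2.1], proved with the one-step recurrence of [4].

**Lemma 2.1.** *Let $B$ be a fixed matrix with $m$ columns. If $S$ results from rounds of total size $N$, then $\mathsf E\|BAQ_S\|_F^2\le\|B\|_F^2\|A\|_F^2/N$.*

*Proof.* It suffices to treat $A\neq0$ and $B=v^T$ with $\|v\|=1$. Expose the draws one at a time. Let $Y$ be the residual with respect to the rows exposed so far, and let $x=Y^Tv$.

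The next draw is $i$ with probability at least $\|Y^{(i)}\|^2/\|A\|_F^2$. If $Y^{(i)}\ne0$, it lowers $\|x\|^2$ by $\langle x,Y^{(i)}\rangle^2/\|Y^{(i)}\|^2$. The expected decrease is therefore at least $\|Yx\|^2/\|A\|_F^2\ge\|x\|^4/\|A\|_F^2$.

Let $f_d$ be the value of $\mathsf E\|x\|^2/\|A\|_F^2$ after $d$ draws. Jensen's inequality gives $f_{d+1}\le f_d-f_d^2$. So $1/f_{d+1}\ge1/f_d+1$ unless $f_{d+1}=0$, and $f_N\le1/N$. ∎

**Theorem 2.2.** *For all $k,s,t\ge1$, after $t$ rounds of size $s$,*
$$\mathsf E\,r_t\le4\Delta+\Big(\frac{48k+4t}{st}\Big)^t\|A\|_F^2 .$$

The proof uses a deterministic lemma, which is proved in Section 2.2.

**Lemma 2.3.** *Let $\theta>\Delta$. One can assign to every set $S$ of rows a set $H(S)$ of rows such that:*

*(a) $\sum_{i\in H(S)}\|(AQ_S)^{(i)}\|^2\ge r(S)/2-\theta$;*

*(b) in any sequence of rows $i_1,i_2,\dots$, at most $12k$ indices $d$ satisfy $i_d\in H(\{i_1,\dots,i_{d-1}\})$.*

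*Proof of Theorem 2.2.* Call a draw a *hit* if it lies in $H(S)$, where $S$ consists of all earlier draws, including those of the same round. Let $\Lambda$ be the sum, over all draws, of the conditional probability of a hit.

Fix $0<x<1$. For a draw with hit probability $q$, the factor $e^{xq}(1-x)^{\mathbf 1[\text{hit}]}$ has conditional mean $e^{xq}(1-xq)\le1$. Multiplying these factors and using (b) gives $\mathsf E\,e^{x\Lambda}\le(1-x)^{-12k}$. Since $\Lambda^t\le(t/(ex))^te^{x\Lambda}$, the choice $x=t/(t+12k)$ yields
$$\mathsf E\,\Lambda^t\le(t+12k)^t. \tag{2.1}$$

Suppose that $r_t>4\theta$. By (a), every draw of round $\ell$ had hit probability at least $(r_\ell/2-\theta)/r_{\ell-1}\ge r_\ell/(4r_{\ell-1})$. By the inequality of arithmetic and geometric means,
$$\frac{r_t}{r_0}=\prod_{\ell=1}^t\frac{r_\ell}{r_{\ell-1}}\le\Big(\frac{4\Lambda}{st}\Big)^t .$$
Hence $r_t\le4\theta+(4\Lambda/(st))^tr_0$ in all cases. Take expectations, apply (2.1), and let $\theta$ decrease to $\Delta$. ∎

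*Proof of Theorem 1.3.* The number of rows is at most $56k/\varepsilon+t\le57k/\varepsilon$. Theorem 2.2 gives $\mathsf E\,r_{t-1}\le4\Delta+\varepsilon^{t-1}\|A\|_F^2$. Lemma 2.1, applied to the last round with $B=P$, gives $\mathsf E\|PAQ_t\|_F^2\le(\varepsilon/4)\,\mathsf E\,r_{t-1}$. Now use (1.1). ∎

### 2.2 A determinant potential

*Proof of Lemma 2.3.* Scale $A$ so that $\theta=k$. Let $\rho_i$ be the $i$th diagonal entry of $AA^T(I+AA^T)^{-1}$. In terms of the singular values of $A$,
$$\sum_i\rho_i=\sum_i\frac{\sigma_i^2}{1+\sigma_i^2}\le k+\Delta\le2k .$$
Given $S$, let $Y=AQ_S$. For a diagonal matrix $D$ with entries in $[-1,1]$, put $M_S(D)=I+Y^TDY$. Define
$$\Phi(S)=\max_{D:\ M_S(D)\succ0}\Big\{\log\frac{\det M_S(D)}{\det M_S(I)}-2\sum_i\rho_iD_{ii}\Big\}.$$
The maximum is attained, because the objective tends to $-\infty$ as $M_S(D)$ becomes singular. The choice $D=I$ shows that $\Phi(S)\ge-4k$, and $M_S(D)\preceq M_S(I)$ shows that $\Phi(S)\le4k$. Fix a maximizer $D$ and set
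$$H(S)=\{i:\ D_{ii}>-1,\ Y^{(i)}\ne0\}.$$

(a) Since $\|Y-A_kQ_S\|_F^2\le k$, there is an orthogonal projection $\Pi$ of rank at most $k$ with $\|Y(I-\Pi)\|_F^2\le k$. Then
$$0\le\operatorname{tr}(\Pi M_S(D))\le k+\sum_iD_{ii}\|\Pi Y^{(i)}\|^2\le2k+\sum_iD_{ii}\|Y^{(i)}\|^2 .$$
The last sum is at most $2\sum_{i\in H(S)}\|Y^{(i)}\|^2-r(S)$, which proves (a).

(b) Add a row $i$ to $S$, and let $v=Y^{(i)}$. If $v=0$, then $\Phi$ does not change. Otherwise $M_{S\cup\{i\}}(D)$ is the direct sum of the identity on $\operatorname{span}(v)$ and the compression of $M_S(D)$ to $v^\perp$. It is thus positive definite, and the cofactor formula gives
$$\det M_{S\cup\{i\}}(D)=\det M_S(D)\cdot v^TM_S(D)^{-1}v/\|v\|^2 .$$
The same holds with $I$ in place of $D$. Therefore
$$\Phi(S\cup\{i\})-\Phi(S)\ge\log\frac{v^TM_S(D)^{-1}v}{v^TM_S(I)^{-1}v}\ge0 .$$

The denominator is the $i$th diagonal entry of $I-(I+YY^T)^{-1}$. It is at most $\rho_i$, because $YY^T\preceq AA^T$. If $i\in H(S)$, then $D_{ii}$ can be decreased slightly, so the partial derivative $v^TM_S(D)^{-1}v-2\rho_i$ of the objective is nonnegative. In that case $\Phi$ rises by at least $\log2$. This can happen at most $8k/\log2<12k$ times. ∎

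## 3 Multiplicative approximation in $k$ rounds

### 3.1 Proof of the main theorem

The next lemma makes the dichotomy of Section 1.2 precise. Roughly, there is a moment with $j$ rounds left at which only $O(j)$ directions remain to be learned and the residual is at most $e^{O(j)}\Delta$.

**Lemma 3.1.** *There are absolute constants $0<a\le1$, $C_1\ge1$, and $L$ with the following property. Suppose that $\Delta>0$ and that the rounds have size $s\ge2L+4$. Then there are a stopping time $\tau\le k$ and matrices $B\in\mathbb R^{m\times m}$ and $Z\in\mathbb R^{m\times n}$, determined by the first $\tau$ rounds, such that, with $j=k+1-\tau$,*
$$PAQ_\tau=BAQ_\tau+ZQ_\tau, \tag{3.1}$$
$$\mathsf E\|Z\|_F^2\le2\Delta/s, \tag{3.2}$$
$$\mathsf E\big[r_\tau\exp(a\|B\|_F^2-C_1j)\big]\le\Delta. \tag{3.3}$$

*Proof of Theorem 1.2.* If $\Delta=0$, then $A$ has rank at most $k$. Every round enlarges the span until the residual vanishes, so $r_k=0$.

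Assume now that $\Delta>0$, and put
$$b=\|B\|_F^2,\qquad R=r_\tau e^{ab-C_1j},\qquad \sigma=\tau+\lfloor j/2\rfloor\le k,\qquad M=2C_1/a .$$
Let $\mathsf E_\tau$ denote expectation conditional on the first $\tau$ rounds. We claim that, if $s$ exceeds a suitable absolute constant,
$$(1+b/j)\,\mathsf E_\tau r_\sigma=O(\Delta+\|Z\|_F^2+R). \tag{3.4}$$

If $b>Mj$, then $R\ge r_\tau e^{ab/2}\ge(a/2)(1+b)r_\tau$, and (3.4) follows from $r_\sigma\le r_\tau$. If $b\le Mj$ and $j=1$, it follows from $r_\sigma=r_\tau\le e^{C_1}R$.

It remains to treat $b\le Mj$ and $j\ge2$. Split $B=B_1+B_2$, where $B_1$ contains the singular values greater than $1/2$. Then $\operatorname{rank}B_1\le4b$ and $\|(I-B_2)^{-1}\|_2\le2$. By (3.1),
$$AQ_\tau=(I-B_2)^{-1}\big(B_1AQ_\tau+(A-A_k+Z)Q_\tau\big).$$
So $AQ_\tau$ is within squared distance $8(\Delta+\|Z\|_F^2)$ of a matrix of rank at most $k'=\lceil4Mj\rceil\le5Mj$.

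Apply Theorem 2.2 to $AQ_\tau$, with rank $k'$ and $t=\lfloor j/2\rfloor\ge j/3$ rounds. For large enough $s$ we have $(48k'+4t)/(st)\le(720M+4)/s\le e^{-3C_1}$. Thus
$$\mathsf E_\tau r_\sigma\le32(\Delta+\|Z\|_F^2)+e^{-C_1j}r_\tau .$$
The last term is at most $R$, which completes the proof of (3.4).

By (3.2)–(3.4), $\mathsf E[(1+b/j)r_\sigma]=O(\Delta)$. In particular $\mathsf E\,r_k=O(\Delta)$, and (1.1) gives the first assertion.

Rounds $\sigma+1,\dots,k+1$ contain at least $sj/2$ draws. Conditioning on the first $\sigma$ rounds and applying Lemma 2.1, we get
$$\mathsf E\|BAQ_{k+1}\|_F^2\le\mathsf E\Big[\frac{2br_\sigma}{sj}\Big]=O(\Delta/s).$$
Multiply (3.1) on the right by $Q_{k+1}$ to obtain
$$\mathsf E\|PAQ_{k+1}\|_F^2\le2\,\mathsf E\|BAQ_{k+1}\|_F^2+2\,\mathsf E\|Z\|_F^2=O(\Delta/s).$$
The second assertion follows from (1.1). ∎

### 3.2 Following one round

To prove Lemma 3.1, we keep track of the directions not yet learned and of the noise accumulated so far.

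A *state* for a set $S$ is a pair $(K,W)$, where $K$ is the orthogonal projection onto a subspace of the range of $P$, and
$$KW=0,\qquad AQ_S=KAQ_S+WQ_S. \tag{3.5}$$
A state for $S$ is also a state for every superset of $S$. The initial state is $(P,A-A_k)$. To a state we attach
$$\nu=\|W\|_F^2,\qquad w_i=\|W^{(i)}\|^2/\nu,\qquad\kappa_i=K_{ii},\qquad\Psi=\sum_i\min(\kappa_i,w_i)\in[0,1].$$
The potential $\Psi$ measures how much of the noise lies on rows that still matter for the remaining directions.

Let $u$ be a unit vector in the range of $K$, and suppose that $u^TAQ_S=z^TQ_S$. Then $(K',W')=(K-uu^T,\,W+uz^T)$ is again a state for $S$. We call this *removing $u$ at cost $c=\|z\|^2/\nu$*. Since $u^TW=0$, the new quantities satisfy
$$\nu'=(1+c)\nu,\qquad\kappa_i'=\kappa_i-u_i^2,\qquad\sqrt{w_i'}\le\sqrt{w_i}+|u_i|\sqrt{\min(c,1)} . \tag{3.6}$$

If $i\in S$, then row $i$ of $AQ_S$ is zero. When $\kappa_i>0$, equation (3.5) therefore allows $u=Ke_i/\sqrt{\kappa_i}$ and $z=-W^{(i)}/\sqrt{\kappa_i}$. We call this *pivoting on $i$*. Its cost is $w_i/\kappa_i$.

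Let $\nu_\ell$ be the value of $\nu$ after round $\ell$, and define
$$\tau=\min\{\ell\ge0:\ r_\ell\le2^{k+1-\ell}\nu_\ell\}.$$
Each round up to $\tau$ will remove one or two vectors. If $K=0$, then $r_\ell\le\nu_\ell$ by (3.5). So $K\ne0$ at the start of each such round, and $\tau\le k$.

Let $0<\delta\le1/2$ and the integer $L\geq 1$ be constants, to be fixed in Section 3.3. Consider a round $\ell\le\tau$ that starts in state $(K,W)$. Put
$$V=\frac{AQ_{\ell-1}}{\sqrt{r_{\ell-1}}},\qquad p_i=\|V^{(i)}\|^2,\qquad\gamma=\frac{\nu}{r_{\ell-1}},\qquad\omega=\sum_i\min(p_i,w_i).$$
The $s$ draws of the round are independent with distribution $p$. We expose them in three groups.

**Step 1 (two draws).** Let $i$ be the draw with the smaller value of $w_i/p_i$. By (3.5), $\sqrt{p_i}\le\sqrt{\kappa_i}+\sqrt{\gamma w_i}$. If $\kappa_i\ge p_i/4$, pivot on $i$. Otherwise $\gamma w_i\ge p_i/4$, and we remove any unit vector $u$ in the range of $K$, using $z^T=u^TAQ_{\ell-1}$, at cost at most $1/\gamma$. In both cases the cost satisfies $c\le4w_i/p_i$.

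The ratios $X_1,X_2$ of the two draws have $\mathsf EX_2\le1$ and $\mathsf E\min(X_1,1)=\omega$. Since $\min(X_1,X_2)\le\min(X_1,1)(1+X_2)$, we have, conditional on the earlier rounds,
$$\mathsf E\,c\le8\omega. \tag{3.7}$$

From now on $u$, $c$, and all primed quantities refer to Step 1. Define
$$y=\min(c,1),\qquad\hat w_i=w_i+yu_i^2,\qquad G=\{i:\kappa_i'\le\delta\hat w_i\},\qquad\eta=\sum_{i\notin G}p_i .$$
Then
$$w_i'\le2\hat w_i,\qquad\sum_i\hat w_i\le2,\qquad\sum_i\min(p_i,\hat w_i)\le\omega+y. \tag{3.8}$$

**Step 2 ($L$ draws).** If some draw falls outside $G$, pivot on the first such draw and set $\chi=1$. By (3.8), the cost is at most $2/\delta$. Otherwise set $\chi=0$. The event $\chi=1$ is what saves a round.

**Step 3 (the remaining $s'=s-L-2\ge s/2$ draws).** These do not change the state. They are used in Section 3.3 to construct $B$ and $Z$.

By (3.7), the overlap $\omega$ controls the growth of the noise in Step 1. The next lemma shows that $\Psi$ pays for this overlap, unless $\eta$, and with it the chance of saving a round, is appreciable.

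**Lemma 3.2.** *Let $d_i=\sqrt{p_i}-|u_i|$. There is an absolute constant $C_2$, independent of $\delta$ and $L$, such that*
$$\|d\|^2\le2\gamma+4\eta+12\delta(\omega+y), \tag{3.9}$$
$$\Psi'-\Psi\le-\frac\omega4+C_2\sqrt\delta\,(\omega+y)+\frac{C_2}{\sqrt\delta}(\gamma+\eta). \tag{3.10}$$

*Proof.* Since $\|V\|_F=1$ and $K=uu^T+K'$,
$$\lambda:=1-\|u^TV\|^2=\|(I-K)V\|_F^2+\|K'V\|_F^2 .$$
The first term is at most $\gamma$ by (3.5). For the second, separate the rows of $V$ outside $G$ from those in $G$, and use $\|K'e_i\|^2=\kappa_i'$:
$$\|K'V\|_F\le\sqrt\eta+\sum_{i\in G}\sqrt{\kappa_i'p_i}\le\sqrt\eta+\sqrt\delta\sum_i\sqrt{\hat w_ip_i}\le\sqrt\eta+\sqrt{3\delta(\omega+y)} .$$
The last step writes $\hat w_ip_i=\min(\hat w_i,p_i)\max(\hat w_i,p_i)$ and applies Cauchy–Schwarz and (3.8). Thus $\lambda\le\gamma+2\eta+6\delta(\omega+y)$. Also $\sum_i|u_i|\sqrt{p_i}\ge\|u^TV\|\ge1-\lambda$, so $\|d\|^2\le2\lambda$. This proves (3.9).

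For $i\in G$ we have $\kappa_i'\le w_i/2+\delta yu_i^2$. So the $i$th term of $\Psi$ decreases by at least
$$\min(\kappa_i'+u_i^2,\,w_i)-\kappa_i'=\min(u_i^2,\,w_i-\kappa_i')\ge\tfrac12\min(u_i^2,w_i)-\delta yu_i^2 .$$

For $i\notin G$, the $i$th term increases by at most $2|u_i|\sqrt{yw_i}+yu_i^2$, by (3.6). Let $\mu=\sum_{i\notin G}u_i^2$, so that $\mu\le1$ and $\mu\le2\eta+2\|d\|^2$. These increases total at most $3\sqrt{y\mu}$.

Finally, $p_i\le2u_i^2+2d_i^2$ gives $\sum_{i\in G}\min(u_i^2,w_i)\ge\omega/2-\|d\|^2-\mu$. Altogether,
$$\Psi'-\Psi\le-\frac\omega4+\frac{\|d\|^2+\mu}2+\delta y+3\sqrt{y\mu}.$$
Now (3.10) follows from $2\sqrt{y\mu}\le\sqrt\delta\,y+\mu/\sqrt\delta$, the bound on $\mu$, and (3.9). ∎

### 3.3 Combining the rounds

*Proof of Lemma 3.1.* A subscript $\ell$ indicates the round, and a bar denotes a sum over the rounds $\ell\le\tau$. The definition of $\tau$ gives $\bar\gamma\le1$. At most $k$ vectors are removed, so $\bar\chi\le k-\tau=j-1$.

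*The total overlap.* Fix $\delta$ so that $C_2\sqrt\delta\le1/400$. Sum (3.10) over the rounds. Since $\Psi$ stays in $[0,1]$, Step 2 raises it by at most $\chi$, and its total change is at least $-1$. Rearranging, we find an absolute constant $C_3$, independent of $L$, such that on every outcome
$$\bar\omega\le\bar y/99+C_3(j+\bar\eta). \tag{3.11}$$

*Construction of $B$ and $Z$.* In each round let $T=\{i\in G:p_i>\hat w_i\}$. By (3.8),
$$\sum_{i\notin T}p_i\le\eta+\omega+y,\qquad\sum_{i\in T}\kappa_i'\le\omega+y. \tag{3.12}$$
Let $J_\ell=T_\ell\setminus\bigcup_{h<\ell}T_h$. These sets are disjoint.

Define $g\in\mathbb R^m$ by $g_i=\pm\sqrt{p_i}$ for $i\in J$, with the sign chosen so that $g_iu_i\ge0$, and by $g_i=0$ elsewhere. Let $f$ be the average of $(g_i/p_i)e_i$ over the $s'$ draws $i$ of Step 3. Conditional on everything before Step 3, the mean of $f$ is $g$. Put
$$x=u-g-P(f-g),\qquad\zeta=(A-A_k)^T(g-f).$$
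Because $f$ is supported on $S_\ell$, we have $f^TAQ_\ell=0$. Hence
$$u^TAQ_\ell=x^TAQ_\ell+\zeta^TQ_\ell. \tag{3.13}$$
If $\|x\|>1$, replace $(x,\zeta)$ by $(u,0)$. This preserves (3.13) and increases neither norm. Define
$$B=P-\sum_{\ell\le\tau}u_\ell u_\ell^T+\sum_{\ell\le\tau}u_\ell x_\ell^T,\qquad Z=\sum_{\ell\le\tau}u_\ell\zeta_\ell^T .$$

Equation (3.1) follows from (3.13) and $Q_\ell Q_\tau=Q_\tau$. The $u_\ell$ are orthonormal and lie in the range of $P$, so
$$\|B\|_F^2=k-\tau+\sum_{\ell\le\tau}\|x_\ell\|^2,\qquad\|Z\|_F^2=\sum_{\ell\le\tau}\|\zeta_\ell\|^2. \tag{3.14}$$
The conditional mean of $\|\zeta\|^2$ is at most $\frac1{s'}\sum_{i\in J}\|(A-A_k)^{(i)}\|^2$. As the sets $J_\ell$ are disjoint, $\mathsf E\|Z\|_F^2\le\Delta/s'$. This proves (3.2).

*The size of $B$.* Let $\beta$ be the mean of $\|x\|^2$ conditional on everything before Step 3, and let $\xi=1-\langle u,g\rangle$. Then $\|u-g\|^2\le2\xi$ and $\|Pg\|^2\ge\langle u,g\rangle^2\ge1-2\xi$. The variance of $Pf$ is at most that of a single draw, so
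$$\beta\le\|u-g\|^2+\sum_{i\in J}P_{ii}-\|Pg\|^2\le4\xi+\sum_{i\in J}P_{ii}-1 .$$
Using disjointness again, together with $\operatorname{tr}P=k$, we get $\bar\beta\le k-\tau+4\bar\xi$.

Since $|u_i|\sqrt{p_i}\le2\min(u_i^2,p_i)+d_i^2/2$, in round $\ell$ we have
$$\xi=\frac{\|d\|^2}2+\sum_{i\notin J}|u_i|\sqrt{p_i}\le\|d\|^2+2\sum_{i\notin T}p_i+2\sum_{h<\ell}\sum_{i\in T_h}u_i^2 .$$
The vectors $u_\ell$ with $\ell>h$ are orthonormal in the range of $K_h'$. So the squares of their $i$th entries sum to at most $(K_h')_{ii}$. By (3.12), the last term above, summed over $\ell$, is at most $2(\bar\omega+\bar y)$. The other two terms are bounded by (3.9) and (3.12). Thus, for an absolute constant $C_4\ge1$,
$$\bar\beta\le C_4(j+\bar\omega+\bar y+\bar\eta). \tag{3.15}$$

*An exponential moment.* Set $a=1/(4C_4)$ and $L=\lceil82C_3\rceil+1$. To the three steps of a round attach the factors
$$(1+c)\,e^{y-40\omega},\qquad e^{L(\eta/2-\chi)},\qquad e^{a\|x\|^2-2a\beta}.$$
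Each has mean at most $1$, conditional on everything before its step:

- For the first, use $(1+c)e^{\min(c,1)}\le1+5c$ and (3.7).
- For the second, $L\chi$ is at least the number of draws outside $G$ in Step 2. So $\mathsf E\,e^{-L\chi}\le(1-(1-1/e)\eta)^L\le e^{-L\eta/2}$.
- For the third, use $e^z\le1+2z$ for $0\le z\le1$.

The product of all these factors up to the bounded stopping time $\tau$ therefore has mean at most $1$. It equals $e^X\prod_{\ell\le\tau}(1+c_\ell)$, where, by (3.15) and then (3.11),
$$\begin{aligned}
X&=a\sum_{\ell\le\tau}\|x_\ell\|^2+\bar y-40\bar\omega+L\bar\eta/2-L\bar\chi-2a\bar\beta\\
&\ge a\sum_{\ell\le\tau}\|x_\ell\|^2+\bar y/2-41\bar\omega+(L-1)\bar\eta/2-(L+1)j\\
&\ge a\sum_{\ell\le\tau}\|x_\ell\|^2-(L+1+41C_3)j .
\end{aligned}$$
By (3.14), $X\ge a\|B\|_F^2-(L+2+41C_3)j$. By the definition of $\tau$ and (3.6),
$$r_\tau\le2^j\nu_\tau\le(2+4/\delta)^j\,\Delta\prod_{\ell\le\tau}(1+c_\ell).$$
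So (3.3) holds with $C_1=L+2+41C_3+\log(2+4/\delta)$. ∎

### 3.4 Fewer rounds do not suffice

The number $k$ in Theorem 1.2 cannot be lowered, and the additive term of Theorem 1.3 cannot be obtained with $o(k/\varepsilon)$ rows.

**Proposition 3.3.** *Let $1\le t<k$, and fix round sizes $s_1,\dots,s_t\ge1$ with sum $N\ge k$. There is a nonzero matrix $A$ with $\Delta=0$ for which adaptive sampling has*
$$\mathsf E\,r_t\ge\frac14\Big(\frac k{264N}\Big)^t\|A\|_F^2 .$$
*If the rows of $A$ are randomly permuted, the same bound holds for every selection rule that sees only the row norms, the rows chosen in earlier rounds, and their inner products with all rows.*

*Proof.* Let $g=\lfloor k/(t+1)\rfloor\ge k/(4t)$ and $q_\ell=3+\lceil32s_\ell/g\rceil\ge4$. Put $m_t=1$ and $m_{\ell-1}=q_\ell m_\ell$. Divide $(t+1)g$ orthonormal vectors into levels $0,\dots,t$ of size $g$. Let $A$ contain $m_h$ copies of each vector of level $h$.

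Before round $\ell$ there are $r_{\ell-1}$ rows outside the current span. Given what the rule has seen, they are in uniformly random order. So a missing vector of level $h$ is found in this round with probability at most $s_\ell m_h/r_{\ell-1}$.

Let $f_{\ell h}$ be the fraction of level $h$ first found in round $\ell$. Call the round *good* if $F_\ell=\sum_{h\ge\ell}2^{h-\ell}f_{\ell h}\le1/4$. If rounds $1,\dots,\ell$ are good, then at most half of level $\ell$ has been found, so $r_\ell\ge gm_\ell/2$. Hence, given that all earlier rounds are good,
$$\mathsf E\,F_\ell\le\frac{2s_\ell}{gq_\ell}\sum_{i\ge0}2^{-i}\le\frac18 .$$
By Markov's inequality, all $t$ rounds are good with probability at least $2^{-t}$, and then $r_t\ge g/2$. Finally,
$$\|A\|_F^2\le2g\prod_\ell q_\ell\le2g\Big(4+\frac{32N}{gt}\Big)^t\le2g\Big(\frac{132N}k\Big)^t .$$
Adaptive sampling is one such rule, and its error does not depend on the order of the rows. ∎

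## 4 Application: Nyström approximation

Adaptive sampling needs only inner products of rows. It therefore applies to a positive semidefinite matrix whose columns are produced in batches, as in [12].

**Corollary 4.1.** *Let $\Gamma$ be an $m\times m$ positive semidefinite matrix, and let $0<\varepsilon\le1$. After reading the diagonal of $\Gamma$ and $k+1$ batches of $O(1/\varepsilon)$ columns, one can compute, in factored form, a matrix $0\preceq\tilde\Gamma\preceq\Gamma$ of rank at most $k$ with*
$$\mathsf E\operatorname{tr}(\Gamma-\tilde\Gamma)\le(1+\varepsilon)\operatorname{tr}(\Gamma-\Gamma_k).$$
*The computation takes $O(mk^2/\varepsilon^2)$ arithmetic operations, with the usual cost for a singular value decomposition.*

*Proof.* Write $\Gamma=AA^T$. The Nyström matrix $\Gamma_{:,S}\Gamma_{S,S}^+\Gamma_{S,:}$ equals $A(I-Q_S)A^T$. The sampling weights are thus the diagonal entries of $\Gamma$ minus those of this matrix. A partial Cholesky factorization maintains them within the stated time.

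Let $\tilde\Gamma$ be the best rank-$k$ approximation to the final Nyström matrix, computed from the singular value decomposition of its Cholesky factor. Then $\tilde\Gamma=A\Pi A^T$, where $\Pi$ is an orthogonal projection with $A\Pi=\pi_{S,k}(A)$. So $\operatorname{tr}(\Gamma-\tilde\Gamma)=\|A-\pi_{S,k}(A)\|_F^2$, and Theorem 1.2 applies. ∎

## 5 Conclusions

Adaptive sampling becomes multiplicative at exactly $k$ rounds, and rounds of constant size suffice. One more round gives a factor $1+\varepsilon$ with the optimal order of rows. We have not determined whether $k$ rounds of $O(1/\varepsilon)$ rows already give $1+\varepsilon$. We also do not know whether two rows per round are enough for a constant factor.
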